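# The Limits of Tractable Regret Aversion in Subset Selection with Marginal Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Natarajan, Shi and Toh showed that the worst-case conditional value-at-risk (CVaR) of regret in choosing $K$ out of $N$ items can be minimized in polynomial time when the range and mean of each weight are known. We determine how far this result extends to other spectral risk measures and to expected convex disutilities of regret. The criterion is fixed and efficiently computable, with rational data if it is piecewise linear. Under the Exponential Time Hypothesis (ETH), a spectral risk measure admits a polynomial time algorithm if and only if it is a finite mixture of CVaRs. With $J$ levels, the best exponent of the running time is $\Theta(J)$, whatever the levels and their weights are. For expected disutility, a single kink makes the problem NP-hard. Under ETH, inverse polynomial additive accuracy on polynomially bounded data is attainable in polynomial time if and only if the disutility is piecewise linear. For mean square regret and for the Gini risk measure, attaining this accuracy is NP-hard.

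## 1 Regret Aversion in Subset Selection

Let $\mathcal X=\{\boldsymbol x\in\{0,1\}^N:\sum_i x_i=K\}$. When the weights turn out to be $\boldsymbol c$, the regret of a choice $\boldsymbol x\in\mathcal X$ is

$$R(\boldsymbol x,\boldsymbol c)=\max_{\boldsymbol y\in\mathcal X}\boldsymbol c^T\boldsymbol y-\boldsymbol c^T\boldsymbol x. \tag{1.1}$$

The complexity of minimizing regret depends on what is known about $\boldsymbol c$. For an explicit list of scenarios, minmax regret is NP-hard with two scenarios [2], and is hard to approximate within any constant when the list is unbounded [12]. For interval data, Averbakh [2] and Conde [6] gave polynomial time algorithms. This sets subset selection apart from assignment and spanning tree problems, for which Kasperski and Zieliński [13] give recent inapproximability results.

Natarajan, Shi and Toh [17] supplemented the intervals with marginal moments and left the dependence between items unrestricted. They minimized the worst-case CVaR of regret for subset selection in $O(N^2)$ time, given the means and optionally the mean absolute deviations. Their formula for evaluating a fixed solution is more general: it covers all nondecreasing, convex, piecewise linear functions of regret. This raises the question of which attitudes to regret can also be optimized. Natural candidates are spectral risk measures [1], which mix CVaRs at different levels, and convex disutilities such as mean square regret [14].

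Worst-case spectral risk under given marginals has been studied by Ghossoub, Hall and Saunders [10]. Ennaji et al. [7] express it as a transport problem with one extra marginal, a viewpoint that we use. These papers evaluate a given loss function. Bitar [4] studies CVaR of regret under Wasserstein ambiguity, and Eppstein and Lueker [8] prove hardness for a selection problem with independent variables. We know of no earlier lower bound for subset selection in the marginal regret model. The scenario reductions do not transfer directly, because a reduction cannot prescribe the joint distribution. It has to make the required dependence emerge as the worst case.

The paper is organized as follows.

1. Section 2 defines the two families of criteria and states their classification.
2. Section 3 gives algorithms for piecewise linear criteria. It also shows that one kink in a disutility causes NP-hardness. In particular, minimizing the worst-case value of $\mathbb E[R-v]^+$ is NP-hard for every fixed rational $v>0$, although the CVaR problem, which also optimizes over $v$, is easy.
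3. Section 4 encodes $k$-Clique in an allocation problem with $k+1$ levels and arbitrary prescribed, separated level weights.
4. Section 5 shows that any criterion with at least $k+3$ distinct slopes simulates this allocation problem using only ranges and means. This yields the main lower bounds.

## 2 Worst-case Spectral Risk and Expected Disutility of Regret

### 2.1 Decision Criteria

Throughout, a prime on a function denotes its right derivative, and $[n]=\{1,\dots,n\}$.

**Definition 1.** *A distortion is a continuous, concave, nondecreasing function $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. The spectral risk of a bounded random variable $\tilde r\ge0$ is*

$$\rho_h(\tilde r)=\int_0^\infty h\big(P(\tilde r>t)\big)\,dt=\max_{\tilde s}\mathbb E[h'(\tilde s)\tilde r]. \tag{2.1}$$

*The maximum is over all couplings of $\tilde r$ with a uniform variable $\tilde s$ on $[0,1]$.*

The second equality is the rearrangement inequality. $\mathrm{CVaR}_\alpha$ corresponds to $h(s)=\min\{s/(1-\alpha),1\}$. A mixture of $J$ distinct levels $\alpha\in[0,1)$ corresponds to a distortion with $J$ or $J+1$ linear pieces, and every piecewise linear distortion is such a mixture. The Gini measure has $h(s)=2s-s^2$.

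**Definition 2.** *A disutility is a convex nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$.*

For a set $\mathbb P$ of joint distributions, we minimize one of the following over $\mathcal X$:

$$\Phi_h(\boldsymbol x)=\sup_{P\in\mathbb P}\rho_h\big(R(\boldsymbol x,\tilde{\boldsymbol c})\big),\qquad \Phi_g(\boldsymbol x)=\sup_{P\in\mathbb P}\mathbb E_P\big[g(R(\boldsymbol x,\tilde{\boldsymbol c}))\big]. \tag{2.2}$$

We write $\Phi$ when a statement applies to both.

**Standing assumptions.** The function $h$ or $g$ is fixed. It can be evaluated at a rational $t$ to within $\epsilon$ in time polynomial in $t$, the encoding length of $t$, and $1/\epsilon$. "Piecewise linear" means having finitely many pieces, and such functions are assumed to have rational data.

### 2.2 Marginal Moment Models

As in [17], $\mathbb P$ contains all joint distributions whose marginals have

(a) given ranges and means, or

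(b) given ranges, means and mean absolute deviations.

In each model, some feasible marginal $P_i^*$ maximizes the expectation of every convex function [3, 15]. In (a) it is supported on the two endpoints of the range. In (b) it is supported on the endpoints and the mean.

**Lemma 1.** *The suprema in (2.2) may be restricted to couplings of $P_1^*,\dots,P_N^*$.*

*Proof.* Let $\tilde{\boldsymbol c}$ have a distribution in $\mathbb P$. By Strassen's theorem [18], there is a mean preserving transition kernel from its $i$th marginal to $P_i^*$. Apply these kernels independently, conditional on $\tilde{\boldsymbol c}$ and on the variable $\tilde s$ in (2.1). Both $R(\boldsymbol x,\cdot)$ and $g(R(\boldsymbol x,\cdot))$ are convex, so by Jensen's inequality neither criterion decreases. □

Any collection of two-point marginals arises as the $P_i^*$ of an instance of (a). It also arises in (b), with the largest feasible deviations. Our lower bounds use only such marginals, so they hold in both models.

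### 2.3 The Classification

Let $U$ be the largest absolute value of a range endpoint. A *scheme of degree $d$* is an algorithm that, given an instance and $\epsilon>0$, finds $\boldsymbol x$ with $\Phi(\boldsymbol x)\le\min_{\mathcal X}\Phi+\epsilon$ in time

$$O\big((\text{input length}+U+1/\epsilon)^d\big).$$

The hidden constant may depend on the criterion. An exact polynomial time algorithm is a scheme. ETH states that 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$ for some $c>0$ [11].

**Theorem 1.** *Consider model (a) or (b) under the standing assumptions.*

1. *If $h$ has $J$ linear pieces, then $\Phi_h$ can be minimized in polynomial time, using $O(N^{J+1})$ arithmetic operations for fixed $J$.*
2. *If $g$ has $J$ linear pieces, then $\Phi_g$ has a scheme of degree $O(J)$. Exact minimization takes polynomial time if $J=1$ and is NP-hard if $J\ge2$.*

**Theorem 2.** *Consider model (a) or (b) and any distortion or disutility satisfying the standing assumptions.*

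1. *Under ETH, there are absolute constants $c>0$ and $J_0$ such that, if the function has $J\ge J_0$ linear pieces, there is no scheme of degree $cJ$.*
2. *Under ETH, if the function is not piecewise linear, there is no scheme of any degree and no fully polynomial time approximation scheme (FPTAS).*
3. *If the function has a continuous nonzero second derivative on some open interval, the conclusion of part 2 holds under $\mathrm P\ne\mathrm{NP}$.*

Part 3 covers $g(z)=z^p$ for rational $p>1$, $g(z)=e^z-1$, the Gini measure, and $h(s)=\sqrt s$.

## 3 Piecewise Linear Criteria

Let the slopes of the function be $w_1>\dots>w_J\ge0$. For a distortion whose pieces have lengths $\pi_j$, put $\Psi(\boldsymbol t)=\sum_j\pi_jt_j$. For $g(z)=\max_j(w_jz+b_j)$, put $\Psi(\boldsymbol t)=\max_j(b_j+t_j)$. Let $\psi_0(t)=[t]^+$, $\psi_1(t)=[-t]^+$ and $\mathcal Q=\prod_j[-w_jU,w_jU]$. The following formula is a variant, for subset selection, of the duality in [17].

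**Proposition 1.** *For every $\boldsymbol x\in\mathcal X$,*

$$\Phi(\boldsymbol x)=\min_{\boldsymbol\eta,\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_N\in\mathbb R^J}\ \Psi\Big(\sum_i\boldsymbol\gamma_i\Big)+\sum_i\mathbb E_{P_i^*}\max_j\big(\psi_{x_i}(w_j\tilde c_i-\eta_j)-\gamma_{ij}\big), \tag{3.1}$$

*and the minimum is attained with $\boldsymbol\eta\in\mathcal Q$.*

*Proof.* By Lemma 1, $\Phi(\boldsymbol x)$ is the value of a finite linear program over the joint distribution of $\tilde{\boldsymbol c}$ and a label $j$. The label has distribution $\boldsymbol\pi$ in the spectral case and is unrestricted otherwise. The dual minimizes $\Psi(\boldsymbol t)+\sum_i\mathbb E\varphi_i(\tilde c_i)$ over functions $\varphi_i$ on the supports, where

$$t_j=\max_{\boldsymbol y\in\mathcal X}\sum_i\max_{c_i}\big(w_jc_i(y_i-x_i)-\varphi_i(c_i)\big).$$

This is a deterministic selection problem with coefficients in $[-w_jU,w_jU]$. Dualizing the constraint $\sum_i(y_i-x_i)=0$ gives

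$$t_j=\min_{\eta_j}\sum_i\max_{c_i}\big(\psi_{x_i}(w_jc_i-\eta_j)-\varphi_i(c_i)\big),$$

with a minimizer in the same interval. Taking $\gamma_{ij}$ to be the inner maxima shows that the right side of (3.1) is at most $\Phi(\boldsymbol x)$. Conversely, given $\boldsymbol\eta$ and $\boldsymbol\gamma$, let $\varphi_i$ be the integrand in (3.1). Then $t_j\le\sum_i\gamma_{ij}$, and monotonicity of $\Psi$ gives the reverse inequality. □

*Proof of Theorem 1.*

**Step 1: Spectral risk.** Here $\Psi$ is linear, so (3.1) becomes $\min_{\boldsymbol\eta\in\mathcal Q}\sum_iG_i(x_i,\boldsymbol\eta)$. By transportation duality, $G_i(\xi,\boldsymbol\eta)$ is the largest expectation of $\psi_\xi(w_j\tilde c_i-\eta_j)$ over couplings of $\boldsymbol\pi$ and $P_i^*$. Since $P_i^*$ has at most three atoms, $G_i(\xi,\cdot)$ is a maximum of affine functions whose number is bounded in terms of $J$.

Take all hyperplanes on which two distinct affine functions belonging to the same pair $(i,\xi)$ agree, together with those bounding $\mathcal Q$. These $O(N)$ hyperplanes do not depend on $\boldsymbol x$. For every $\boldsymbol x$ the objective is affine on each cell of their arrangement, so it is minimized at one of the $O(N^J)$ vertices. At each vertex, select the $K$ smallest differences $G_i(1,\boldsymbol\eta)-G_i(0,\boldsymbol\eta)$ in $O(N)$ time, and keep the best solution found. If $w_J=0$, one dimension disappears, which recovers the $O(N^2)$ bound of [17] for CVaR.

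**Step 2: A scheme for disutility.** Adding a constant to all entries of $\boldsymbol\gamma_i$ leaves (3.1) unchanged, so assume $\min_j\gamma_{ij}=0$. On $\mathcal Q$ the $\psi$-terms lie in $[0,2w_1U]$. Truncating $\gamma_{ij}$ at $2w_1U$ therefore does not increase the objective. Rounding $\boldsymbol\eta$ and $\boldsymbol\gamma$ to multiples of $\epsilon/(3N)$ changes it by at most $\epsilon$.

For each rounded $\boldsymbol\eta$, run a dynamic program over the items. Its state consists of the partial sums of $x_i$ and $\boldsymbol\gamma_i$. The total number of operations is $(N+U+1/\epsilon)^{O(J)}$.

**Step 3: Exact minimization of disutility.** If $J=1$, it suffices to select the $K$ largest means. Otherwise, let $v=v(g)>0$ be the last kink of $g$, with slopes $w_2<w_1$ on its two sides. Put $\gamma=(w_1+w_2)/(2w_1)$.

Scale a Partition instance $e_1,\dots,e_n$ to have sum $2v$. Item $i$ has weight $(1+\gamma)e_i$ with probability $1/3$, and weight $-e_i$ otherwise. Add $n$ items of weight zero and set $K=n$. Then $R=\sum_i\psi_{x_i}(c_i)$, and any subset of the first $n$ items extends to a feasible solution.

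The comonotone coupling of the summands maximizes the expectation of a convex function of their sum [16]. With $t=\sum_{i\le n}e_ix_i$, we obtain

$$3\Phi_g(\boldsymbol x)=g\big(2v+\gamma(2v-t)\big)+g(t)=\text{const}+g(t)-\tfrac12(w_1+w_2)t.$$

The last expression has the unique minimizer $t=v$. An optimal solution therefore decides Partition. □

## 4 An Allocation Problem with Product Weights

Fix a graph on $[n]$ with at least one edge, an integer $2\le k\le n$, and a positive integer $\Gamma$. Put $m=k+1$. The notation $O^*(\cdot)$ hides a factor $(n\Gamma)^{O(1)}$ with absolute constants. This factor never depends on the small parameters chosen below.

A *frame* consists of rational numbers $w_j,\pi_j$ for $j\in[m]$, and $\delta>0$, such that

$$w_1\le2\Gamma,\quad w_j-w_{j+1}\ge\frac1{2\Gamma}\ \ (j<m),\quad w_m\ge\frac1{2\Gamma},\quad \pi_j\ge\delta,\quad\sum_j\pi_j\le1-\delta. \tag{4.1}$$

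An *allocation instance* over the frame has a set $I$ of items with values $u_i>0$ and masses $p_i\in(0,1-\delta]$, and positive even integers $K_0,\dots,K_m$. A subset $I_0\subseteq I$ of $2K_0$ items is *removable*. Each removable item has mass $\delta$ and a fee $f_i\ge0$. For $S\subseteq I_0$ with $|S|=K_0$, define

$$V_0(S)=\max\Big\{\sum_{i\in I\setminus S}\sum_jw_ju_iy_{ij}\ \Big|\ 0\le y_{ij}\le\pi_j,\ \sum_jy_{ij}\le p_i,\ \sum_iy_{ij}\le K_j\pi_j\Big\} \tag{4.2}$$

and $V(S)=V_0(S)+\sum_{i\in S}f_i$.

Minimizing $V$ is related to matching interdiction [19], but the profits must be products $w_ju_i$ and the $w_j$ are prescribed. The reduction uses two standard devices: a Sidon encoding in the manner of Erdős and Turán [9], and the addition and subtraction of a quadratic.

**Proposition 2.** *There is a rational $\theta>0$ depending only on $n,k,\Gamma$, with $1/\theta=O^*(1)$, for which the following holds. Given any frame, one can construct in polynomial time an allocation instance and a number $C$ such that:*

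1. *$|I|$, $K_j$, $u_i$ and $f_i/\delta$ are all $O^*(1)$.*
2. *For every $S$, every optimal solution of (4.2) satisfies $\sum_iy_{ij}=K_j\pi_j$ for all $j$.*
3. *If the graph has a $k$-clique, then $\min_SV(S)\le C$. Otherwise, $\min_SV(S)\ge C+\delta\theta$.*

*Proof.* Put $M=12n^3$, $L_0=2mM$, $L=8m^2M$ and $\theta=1/(64\Gamma^4L)$.

**Step 1: Encode the graph by convex functions.** Let $\sigma(a)=4(2na^2+a)\le M$ for $a\in[n]$. For $a\ne b$, the number $\sigma(a)-\sigma(b)$ determines the ordered pair $(a,b)$. Indeed, one quarter of it, reduced modulo $2n$, determines $a-b$, and then $a+b$ follows. Define

$$D_{jm}=\{\sigma(a):a\in[n]\}\quad(j\le k),\qquad D_{jl}=\{\sigma(a)-\sigma(b):a,b\text{ adjacent}\}\quad(j<l\le k).$$

Let $F_{jl}$ interpolate $t^2$ linearly between consecutive points of $D_{jl}$. Extend it with slope $-L$ on the left and $L$ on the right. This function is convex and nonnegative, and has integer slopes. Moreover,

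$$F_{jl}(t)\ge L(|t|-M),\qquad F_{jl}(0)\le2LM, \tag{4.3}$$

$$F_{jl}(t)-t^2\ge\operatorname{dist}(t,D_{jl})\quad\text{for }|t|\le L-M-1. \tag{4.4}$$

To check (4.4), note that its left side equals $(t-d)(d'-t)$ between consecutive points $d<d'$, which are at least 4 apart. To the right of the last point $d$, it equals $(t-d)(L-t-d)$. The left end is symmetric.

**Step 2: Define the items.** There are three kinds.

- *Links.* For $j<l$ and $d\in D_{jl}$, create as many items as the increase in the slope of $F_{jl}$ at $d$. Each has
$$u=\frac{w_j+w_l}2-\frac{\theta d}{w_j-w_l},\qquad p=\delta+\sum_{j<q<l}\pi_q.$$
There are $2L$ links for each pair $(j,l)$.
- *Removable items.* For $j\in[m]$ and $t=-L_0+1,\dots,L_0$, create an item of type $j$ with value $w_j$ and fee $\delta\big(w_j^2/2-\theta(2t-1)/(4m)\big)$. Thus $K_0=mL_0$.
- *Padding.* Let $P_j=\delta((m-1)L+L_0)+2L(j-1)(m-j)\pi_j$. Let $K_j$ be the least even integer with $K_j\pi_j>P_j$. Create two items of value $w_j$ and mass $(K_j\pi_j-P_j)/2\le\pi_j$.

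All values and fees are positive. Assertion 1 follows because $\delta\le\pi_j$.

**Step 3: Compute the dual locally.** Dualizing the capacities gives $V(S)=\min_{\boldsymbol\eta\ge0}\Lambda_S(\boldsymbol\eta)$ for the convex function

$$\Lambda_S(\boldsymbol\eta)=\sum_{i\in S}f_i+\sum_qK_q\pi_q\eta_q+\sum_{i\notin S}\max\Big\{\sum_q(w_qu_i-\eta_q)y_q\ \Big|\ 0\le y_q\le\pi_q,\ \sum_qy_q\le p_i\Big\}.$$

Substitute $\eta_q=w_q^2/2-\theta z_q$ with $\|\boldsymbol z\|_\infty\le L$. Then $\boldsymbol\eta>0$.

First ignore the terms containing $\theta$. An item of value $w_j$ earns $w_j^2/2$ per unit of mass at level $j$, and $(w_j-w_q)^2/2$ less at level $q$. A link for $(j,l)$ earns

$$\tfrac12w_jw_l+\tfrac12(w_j-w_q)(w_q-w_l)$$

at level $q$. So it prefers the levels strictly between $j$ and $l$, then $j$ and $l$, then the rest. These preferences, and the positivity of the profits at $j$ and $l$, hold with margin at least $1/(8\Gamma^2)$. The terms containing $\theta$ change each profit by at most $\theta(4\Gamma^2M+L)\le1/(32\Gamma^2)$.

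It follows that an item of value $w_j$ puts all its mass at level $j$. A link fills the levels strictly between $j$ and $l$, and puts its remaining mass $\delta$ at the better of these two. Their profits differ by exactly $\theta(z_j-z_l-d)$. Up to a constant, the link therefore contributes

$$\theta\sum_{j<q<l}\pi_qz_q+\delta\theta\big(z_l+[z_j-z_l-d]^+\big).$$

Summed over the links for $(j,l)$, the second term equals $\delta\theta\big(F_{jl}(z_j-z_l)+L(z_j+z_l)\big)$, again up to a constant.

Suppose $S$ contains $L_0-v_j$ items of type $j$. Then $|v_j|\le L_0$ and $\sum_jv_j=0$. The cheapest such choice takes $t=v_j+1,\dots,L_0$. For this choice, the items of type $j$ contribute a constant plus

$$\delta\theta\big((L_0+v_j)z_j+v_j^2/(4m)\big).$$

The padding makes all remaining linear terms, other than $\delta\theta\,\boldsymbol v^T\boldsymbol z$, cancel against $\sum_qK_q\pi_q\eta_q$. Hence

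$$\Lambda_S=C+e(S)+\delta\theta\,Q_{\boldsymbol v}(\boldsymbol z),\qquad Q_{\boldsymbol v}(\boldsymbol z)=\sum_{j<l}F_{jl}(z_j-z_l)+\boldsymbol v^T\boldsymbol z+\frac{\|\boldsymbol v\|_2^2}{4m}. \tag{4.5}$$

Here $C$ is a computable constant. The excess fee $e(S)\ge0$ vanishes for the cheapest choice with counts $\boldsymbol v$.

**Step 4: Locate the minimizer.** The function $Q_{\boldsymbol v}$ is unchanged when a constant is added to all $z_j$, so take $z_m=0$. Let $\omega=\max_{j,l}|z_j-z_l|$. By (4.3) and $\|\boldsymbol v\|_1\le L/4$,

$$Q_{\boldsymbol v}(\boldsymbol z)-Q_{\boldsymbol v}(\boldsymbol 0)\ge\tfrac34L\omega-(m^2+1)LM.$$

Thus $Q_{\boldsymbol v}$ has a minimizer with $\omega\le2m^2M$. This point is interior to the region where (4.5) holds. It gives a local, and hence global, minimum of $\Lambda_S$, so

$$V(S)=C+e(S)+\delta\theta\min Q_{\boldsymbol v}.$$

Since $\boldsymbol\eta>0$ there, complementary slackness proves assertion 2.

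**Step 5: Recover a clique.** Let $\bar z$ be the average of the $z_j$. Completing the square gives

$$Q_{\boldsymbol v}(\boldsymbol z)=\sum_{j<l}\big(F_{jl}(z_j-z_l)-(z_j-z_l)^2\big)+m\sum_j\Big(z_j-\bar z+\frac{v_j}{2m}\Big)^2. \tag{4.6}$$

If $a_1,\dots,a_k$ is a clique, take $z_j=\sigma(a_j)$, $z_m=0$ and $v_j=2m(\bar z-z_j)$. These $v_j$ are integers of absolute value at most $L_0$, and they sum to zero. Both sums in (4.6) vanish, so $\min_SV(S)\le C$.

Conversely, suppose $V(S)<C+\delta\theta$. At the minimizer from Step 4, (4.4) and (4.6) show that each $z_j-z_l$ is at distance less than 1 from $D_{jl}$. Choose $a_j$ with $|z_j-\sigma(a_j)|<1$. For $j<l\le k$, the number $\sigma(a_j)-\sigma(a_l)$ is within 3 of a point of $D_{jl}$. Both are multiples of 4, so they are equal. By Step 1, $a_j$ and $a_l$ are adjacent. □

## 5 Hardness of Regret in Subset Selection

**Definition 3.** *A distortion or disutility is $(m,\Gamma)$-separated if the interior of its domain contains intervals $W_0,\dots,W_{m+1}\subset(0,\Gamma)$, each of the form $[t/\Gamma,(t+1)/\Gamma]$ with $t$ an integer, with two properties. The derivative is at most $\Gamma$ on each interval. Its infimum on $W_j$ exceeds its supremum on $W_{j+1}$ by at least $1/\Gamma$.*

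The intervals run from left to right for $h$, and from right to left for $g$.

**Proposition 3.** *Given the graph and such intervals, one can construct in time polynomial in $n$ and $\Gamma$ a frame, an instance of model (a), and a scale $\lambda\in(0,1]$ with the following properties. The numbers $U$, $1/\lambda$ and $1/\delta$ are polynomially bounded in $n$ and $\Gamma$. Each set $S$ in the allocation instance of Proposition 2 corresponds to a solution $\boldsymbol x_S$ with*

$$|\Phi(\boldsymbol x_S)-\Phi_0-\lambda V(S)|\le\lambda\delta\theta/4, \tag{5.1}$$

*where $\Phi_0=O^*(1)$ does not depend on $S$. Every other solution has value greater than $\min_{\mathcal X}\Phi+1$.*

The proof occupies Sections 5.1–5.3. Items of large magnitude act as a clock, since a worst-case distribution must arrange them almost comonotonically. During the $j$th interval of the clock, exactly $K_j$ places in the best subset are left open. Items of small magnitude compete for these places, and this competition is (4.2).

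### 5.1 The Common Construction

We will choose disjoint *blocks* $B_j=[s_j,s_j')\subseteq[0,1-\delta]$ of lengths $\pi_j$, ordered from left to right. We will also choose numbers $\ell_i\ge0$ for $i\in I_0$, and positive numbers $\tau,r,\lambda,\chi,H$. Put $\bar u=\sum_Iu_i+\sum_{I_0}\ell_i$. We require

$$\lambda\bar u\le\tau,\qquad K_0\tau\le r<H,\qquad\chi\le\delta.$$

The subset selection instance has the following two-point marginals.

| Item | Weight when active | Probability of being active | Weight when inactive |
|---|---|---|---|
| A-item | $-\tau$ | $p$ | $H$ |
| B-item | $\tau$ | $p$ | $-H$ |
| Guard ($K_0$ copies) | $r/K_0$ | $1-\chi$ | $-H$ |
| $i\in I\setminus I_0$ | $\lambda u_i$ | $p_i$ | $-H$ |
| $i\in I_0$ | $\lambda u_i$ | $\delta$ | $-\tau-\lambda\ell_i$ |

The A-items and B-items are the *clock items*. For each $j$, include $K_j$ A-items with $p=s_j'$ and $K_j$ B-items with $p=s_j$, omitting the latter if $s_j=0$. We may add *extra pairs*, each consisting of an A-item and a B-item with the same $p\le1-\delta$. Let $K$ be $K_0$ plus the number of A-items. The solution $\boldsymbol x_S$ selects $S$ and all the A-items.

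For a realization, let $a$ and $b$ count the active A-items and B-items. Let $T$ be $a+b$ plus the number of inactive items of $S$. Let $Y_0$ be the sum of the $[a-b]^+$ largest $u_i$ among the active items of $I$, or of all of them if there are fewer. Put

$$Y=Y_0+\sum_{i\in S\text{ inactive}}\ell_i-\sum_{i\in S\text{ active}}u_i,\qquad\text{so that }|Y|\le\bar u.$$

**Lemma 2.**

1. *A solution not of the form $\boldsymbol x_S$ has $\mathbb ER\ge\chi(H-r)$ under every coupling.*
2. *For $\boldsymbol x_S$, every realization satisfies $R\le r+\tau T+\lambda Y$.*
3. *Let $\mathcal G_1,\dots,\mathcal G_m$ be disjoint events with $P(\mathcal G_j)\le\pi_j$. Suppose that on $\mathcal G_j$ we have $a-b=K_j$ and all of $S$ is inactive. Then $\sum_jw_j\mathbb E[Y_0\mathbb I_{\mathcal G_j}]\le V_0(S)$.*

*Proof.* (1) A solution that omits an A-item contains an item of another kind, whose weight is at most $r$. Its regret is at least $H-r$ with probability at least $\delta$. Any other solution not of the form $\boldsymbol x_S$ contains an item that has weight $-H$ with probability at least $\chi$. It also omits an item of $I_0$, whose weight is always at least $-2\tau\ge-r$.

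(2) Inactive A-items belong both to $\boldsymbol x_S$ and to a best subset, so they cancel. The other $K_0+a$ members of a best subset have total weight at most $r+\tau b+\lambda Y_0$. Subtract the weight $-\tau a+\sum_{i\in S}c_i$ of the other members of $\boldsymbol x_S$.

(3) Let $y_{ij}$ be the probability that $\mathcal G_j$ occurs and $i$ is counted in $Y_0$. This is feasible in (4.2). □

For lower bounds we use a *reference coupling*. Draw a uniform variable $\tilde s$. A clock item is active when $\tilde s<p$, and the items of $S$ are active when $\tilde s\ge1-\delta$. Then $a-b=K_j$ on $B_j$, and $a=b$ outside the blocks.

Take an optimal $\boldsymbol y$ in (4.2). By Proposition 2, the numbers $y_{ij}/\pi_j\in[0,1]$ sum over $i$ to the integer $K_j$. They are therefore the inclusion probabilities of a random $K_j$-subset of $I\setminus S$. When $\tilde s\in B_j$, draw such a subset independently of the position of $\tilde s$, and activate its items. Assign the remaining activation probability $p_i-\sum_jy_{ij}$ arbitrarily. Finally, make the guards inactive together, on an independent event of probability $\chi$.

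Outside this last event, the inactive A-items, the guards, the active B-items and the drawn subset form a feasible solution. Hence

$$R\ge r+\tau T+\lambda Y^\circ, \tag{5.2}$$

where $Y^\circ$ is $Y$ with $Y_0$ replaced by the total value of the drawn subset, taken as zero outside the blocks.

The parameter $H$ is always chosen last. We have $\rho_h(R)\ge\mathbb ER$ and $\mathbb Eg(R)\ge g(\mathbb ER)\ge(\mathbb ER-\Gamma)/\Gamma$. By Lemma 2(1), a polynomially bounded $H$ gives the last assertion of Proposition 3. It remains to prove (5.1) with the other parameters polynomially bounded.

### 5.2 Spectral Risk Measures

Take $\tau=1$ and $r=K_0$, with no extra pairs. Let $1/\delta$ be a large multiple of $\Gamma$, to be fixed at the end.

**Step 1: Choose the blocks.** We need $h'$ to be nearly constant on each block and to drop at both ends of it. Divide $[0,1]$ into cells of length $\delta^2$. Compute the chord slope of $h$ on every cell to within $\delta^4/2$. Mark a grid point if the computed slope drops there by at least $2\delta^4$. The true drop is at least $\delta^4$ at marked points and at most $3\delta^4$ elsewhere. The marked points divide $[0,1]$ into *runs*. Within a run, the cell slopes vary by at most $3\delta^2$.

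For $j\in[m]$, split $W_j$ into $1/(\Gamma\delta)$ intervals of length $\delta$. The slopes on $W_j$ are monotone and lie in $[0,\Gamma]$. So we can find one of these intervals on which the cell slopes vary by at most $2\Gamma^2\delta$. If a run sharing a cell with it has length at least $\delta$, let $B_j$ be that run. Otherwise, let $B_j$ be the union of the runs sharing a cell with it. In the second case, $B_j$ has length between $\delta$ and $3\delta$, and its cell slopes vary by $O^*(\delta)$. Let $w_j$ be the computed slope of a cell in $B_j\cap W_j$.

For small $\delta$, Definition 3 implies that the blocks are disjoint, are correctly ordered, and lie between $W_0$ and $W_{m+1}$. Thus (4.1) holds, every block endpoint is marked, and $h'\le\Gamma$ on $[s_1,1)$. On an interior cell of a block, $h'$ lies between the slopes of the two neighboring cells. The two end cells have total length $2\delta^2$. In both cases, therefore,

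$$\int_{B_j}|h'(s)-w_j|\,ds=O^*(\delta^2). \tag{5.3}$$

For a block endpoint $p$ and $0\le\kappa\le\min\{p,1-p\}$, put

$$d_p(\kappa)=2h(p)-h(p-\kappa)-h(p+\kappa).$$

This function is convex and nonnegative, with $d_p(0)=0$ and $d_p(\delta^2)\ge\delta^6$. Consequently,

$$\kappa\le\delta^2+\delta^{-4}d_p(\kappa). \tag{5.4}$$

Let $q=h(1-\delta)\ge1/2$. Choose rational $\ell_i\ge0$ with $|q\ell_i-(1-q)u_i-f_i|\le\delta^2$. Then $\bar u=O^*(1)$. Set

$$\lambda=\frac{\delta^4}{3\Gamma(1+\bar u)},\qquad\chi=\lambda\delta^2,\qquad\Phi_0=K_0(1+q)+\sum_{\text{clock items}}h(p).$$

**Step 2: The upper bound.** Take any coupling of the items with a uniform variable $\tilde s$, and write $h'$ for $h'(\tilde s)$. Let $E_i$ be the event that item $i$ is active.

For a clock item $i$ with probability $p$, put

$$\kappa_i=P(E_i,\tilde s\ge p)=P(E_i^c,\tilde s<p),\qquad\Delta_i=h(p)-\mathbb E[h'\mathbb I_{E_i}].$$

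Since $h'$ is nonincreasing, $\Delta_i\ge d_p(\kappa_i)$. Call the item *misplaced* on the symmetric difference of $E_i$ and $\{\tilde s<p\}$. The integral of $h'$ over this event is at most $\Delta_i+2\Gamma\kappa_i$.

For $i\in S$, take $p=s_m'\le1-\delta$, and put $\kappa_i=P(E_i,\tilde s<p)$ and $\Delta_i=\mathbb E[h'\mathbb I_{E_i}]-(1-q)$. Then

$$\Delta_i\ge h(p)-h(p-\kappa_i)-\big(h(1-\delta+\kappa_i)-h(1-\delta)\big)\ge d_p(\kappa_i).$$

Call this item misplaced if it is active while $\tilde s$ lies in a block. The integral of $h'$ over this event is at most $\Gamma\kappa_i$.

Let $\mathcal B$ be the event that some item is misplaced, and let $\Delta$ be the sum of all the $\Delta_i$. There are $O^*(1)$ items, so (5.4) gives

$$\mathbb E[h'\mathbb I_{\mathcal B}]\le O^*(\delta^2)+3\Gamma\delta^{-4}\Delta.$$

Outside $\mathcal B$, we have $Y_0=0$ unless $\tilde s$ lies in a block. Apply (5.3) and Lemma 2(3) with $\mathcal G_j=\{\tilde s\in B_j\}\setminus\mathcal B$ to get

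$$\mathbb E[h'Y_0]\le V_0(S)+O^*(\delta^2)+3\Gamma\bar u\delta^{-4}\Delta.$$

The definitions also give

$$\mathbb E[h'(r+T)]=\Phi_0-\Delta,\qquad\mathbb E[h'(Y-Y_0)]\le\sum_{i\in S}\big(q\ell_i-(1-q)u_i\big).$$

Insert these three relations into Lemma 2(2). By the choice of $\lambda$, the total coefficient of $\Delta\ge0$ is nonpositive. Hence

$$\Phi_h(\boldsymbol x_S)\le\Phi_0+\lambda\big(V(S)+O^*(\delta^2)\big).$$

**Step 3: The lower bound.** Under the reference coupling, (5.2), (5.3) and $R\ge0$ give

$$\Phi_h(\boldsymbol x_S)\ge(1-\chi)\big(\Phi_0+\lambda(V(S)-O^*(\delta^2))\big)\ge\Phi_0+\lambda\big(V(S)-O^*(\delta^2)\big).$$

Since $\theta$ does not depend on $\delta$, an inverse polynomial $\delta$ makes both error terms at most $\delta\theta/4$. This proves (5.1) for $\Phi_h$.

### 5.3 Expected Disutility

Take $\delta=1/(m+1)$ and $B_j=[(j-1)\delta,j\delta)$. Let $1/\tau$ be a large multiple of $6\Gamma$, to be fixed at the end.

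**Step 1: Choose the regret levels.** For $j\in[m+1]$, split the middle third of $W_j$ into intervals of length $2\tau$. Compute their chord slopes to within $\tau$. These slopes are monotone and lie in $[0,\Gamma]$. So we can find an interval whose two neighbors have slopes differing by $O^*(\tau)$. Let $r_j$ be its midpoint and $w_j\ge0$ its computed slope. By convexity,

$$|g(r_j+t)-g(r_j)-w_jt|\le O^*(\tau)\,|t|\qquad\text{for }|t|\le\tau. \tag{5.5}$$

For small $\tau$, (4.1) holds and $r:=r_{m+1}\ge K_0\tau$. Define $\ell_i\ge0$ by

$$\delta\Big(\ell_i\sum_{j\le m}w_j-u_iw_{m+1}\Big)=f_i, \tag{5.6}$$

so that $\bar u=O^*(1)$. Put $\Phi_0=\delta\sum_{j=1}^{m+1}g(r_j)$.

The variable $T$ counts events whose probabilities lie in $\{\delta,\dots,m\delta\}$. Call those of probability $j\delta$ *group $j$*. Before extra pairs are added, each group has an even size that is $O^*(1)$. The number $N_j=(r_j-r_{j+1})/\tau$ is even and lies between $2/(3\Gamma\tau)$ and $\Gamma/\tau$. For small $\tau$, we can therefore add extra pairs until group $j$ has exactly $N_j$ events.

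Let $t_j$ be the number of events in group $j$ that occur. For $j\in[m+1]$, let $\mathcal G_j$ be the event that $t_l=0$ for $l<j$ and $t_l=N_l$ for $l\ge j$. On $\mathcal G_j$ we have $r+\tau T=r_j$. For $j\le m$, we also have $a-b=K_j$, and all of $S$ is inactive. On $\mathcal G_{m+1}$ we have $Y=-\sum_{i\in S}u_i$. Let $\mathcal B$ be the complement of $\bigcup_j\mathcal G_j$.

**Step 2: A penalty for disorder.** We claim that

$$g(r+\tau T)\le g(r)+\sum_{j=1}^m\frac{t_j}{N_j}\big(g(r_j)-g(r_{j+1})\big)-\frac{\tau^3}{\Gamma^3}\,\mathbb I_{\mathcal B}. \tag{5.7}$$

Write $\hat g(t)=g(r+\tau t)$, $T_j=\sum_{l\ge j}N_l$ and $t_{\ge j}=\sum_{l\ge j}t_l$. Then $\hat g(T)-\hat g(0)$ is the sum, over $j$ with $t_j>0$, of $t_j$ times the chord slope of $\hat g$ on $[t_{\ge j+1},t_{\ge j}]$. By convexity, this slope is at most the chord slope on $[T_{j+1},T_j]$. This proves (5.7) outside $\mathcal B$.

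On $\mathcal B$, the first $j$ with $t_j>0$ has $t_{\ge j}\le T_j-1$. Its slope is then at most the chord slope on $[T_{j+1},T_j-1]$. By Definition 3, the last unit increment of $\hat g$ on $[T_{j+1},T_j]$ exceeds the first by at least $\tau/\Gamma$. Deleting the last increment thus lowers the average increment by at least $\tau/(\Gamma N_j^2)\ge\tau^3/\Gamma^3$. This proves the claim.

**Step 3: The two bounds.** Take any coupling and let $\beta=P(\mathcal B)$. Since $\mathbb Et_j=j\delta N_j$, (5.7) gives

$$\mathbb Eg(r+\tau T)\le\Phi_0-\beta\tau^3/\Gamma^3.$$

An event in group $j$ occurs on $\mathcal G_1,\dots,\mathcal G_j$ and on no later $\mathcal G_l$. Hence $j\delta-\beta\le\sum_{l\le j}P(\mathcal G_l)\le j\delta$. This also holds for $j=m+1$, and so $|P(\mathcal G_j)-\delta|\le\beta$ for every $j$. Trim each $\mathcal G_j$ to probability at most $\delta$, using additional randomness if needed. Lemma 2(3) and (5.6) then give, for the untrimmed events,

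$$\sum_{j=1}^{m+1}w_j\mathbb E[Y\mathbb I_{\mathcal G_j}]\le V(S)+O^*(\beta).$$

Now apply Lemma 2(2). Use (5.5) on each $\mathcal G_j$. On $\mathcal B$, use the bound $g'\le\Gamma$, which holds on $[0,r_1+\tau]$. The result is

$$\mathbb Eg(R)\le\Phi_0+\lambda\big(V(S)+O^*(\tau)\big)+\beta\big(O^*(\lambda)-\tau^3/\Gamma^3\big).$$

With $\chi=\lambda\tau$, the reference coupling, (5.2), (5.5) and (5.6) give

$$\Phi_g(\boldsymbol x_S)\ge\Phi_0+\lambda\big(V(S)-O^*(\tau)\big).$$

First choose $\tau$ so that both $O^*(\tau)$ terms are at most $\delta\theta/4$. Then choose $\lambda\le\min\{1,\tau/\bar u\}$ so that the coefficient of $\beta$ is nonpositive. Both can be inverse polynomials. This proves (5.1) for $\Phi_g$ and completes the proof of Proposition 3. □

### 5.4 Proof of Theorem 2

Suppose the function is $(k+1,\Gamma)$-separated. Construct the instance of Proposition 3 and solve it to accuracy $\epsilon=\lambda\delta\theta/4<1$. The output is some $\boldsymbol x_S$. If the graph has a $k$-clique, (5.1) gives $V(S)\le C+3\delta\theta/4$. Otherwise, $V(S)\ge C+\delta\theta$. Solving the linear program (4.2) distinguishes the two cases.

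A scheme of degree $d$ therefore decides $k$-Clique in time $O((n\Gamma)^{c_1(d+1)})$. The constant $c_1$ does not depend on $k$, and it is absolute for piecewise linear functions. The optimal value of the instance is $O^*(1)$, so an FPTAS also achieves accuracy $\epsilon$ in time polynomial in $n$ and $\Gamma$.

If the function has at least $k+3$ linear pieces, or is not piecewise linear, its derivative takes $k+3$ distinct values at interior points of continuity. Small grid intervals around these points show that it is $(k+1,\Gamma)$-separated for some $\Gamma$ independent of $n$.

Under ETH there is $c_0>0$ such that, for every sufficiently large fixed $k$, $k$-Clique has no $O(n^{c_0k})$ algorithm. This is the standard bound (see [5]). It follows because 3-coloring on $\nu$ vertices requires time $2^{\Omega(\nu)}$ [11] and reduces to $k$-Clique on at most $k3^{\lceil\nu/k\rceil}$ vertices. Taking $k=J-3$ proves part 1. Taking $k$ arbitrarily large proves part 2.

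For part 3, fix a closed interval on which the absolute value of the second derivative is at least some $\zeta>0$. Place $k+3$ grid intervals inside it, separated by $\lceil1/\zeta\rceil$ grid steps. This satisfies Definition 3 with $\Gamma=O(k)$. The reduction is then polynomial with $k$ as part of the input, and Clique is NP-hard. □

## 6 Conclusions

Under ETH and the standing assumptions, the polynomial solvability found in [17] extends to exactly the finite mixtures of CVaRs among spectral risk measures, and the exponent must grow linearly with the number of levels. Among expected disutilities, it extends only to linear ones. Piecewise linear disutilities form an intermediate class, in which exact optimization is NP-hard but a scheme exists.

The lower bounds concern high accuracy, and this restriction cannot be removed in general. If $h'(0)<\infty$, the linear interpolants of $h$ on fine grids converge to $h$ uniformly in ratio. After a small rational perturbation, (2.1) and Theorem 1 give a polynomial time $(1+\epsilon)$-approximation for every fixed $\epsilon>0$. The Gini measure thus has such approximations, but has no FPTAS unless $\mathrm P=\mathrm{NP}$. We have not determined whether such approximations exist for all distortions with unbounded slope, or what the best constant is in the exponent $\Theta(J)$.
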